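# How Many Sources Does Simultaneous Optimal Transport Need? Sharp Rates in the Quadratic KL Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous optimal transport (OT) trains one map to carry $K$ source distributions to a common target. Gazdieva et al. (2026) gave a neural max–min solver for an unbalanced version and tested it on unseen sources, but their guarantees concern only the training sources. We determine how far such guarantees can be extended. We work on the unit ball of $\mathbb R^d$ with KL penalties, cost $\tau\|x-y\|^2$ for $0<\tau\le1$, and a known target. Sources are drawn i.i.d., are observed exactly, and have densities at most $B\ge2$ with respect to a known reference measure. The minimax excess of the max–min loss on a new source is then

$$\min\Big\{\tau,\ \sqrt{\tau Bd/K}\Big\}$$

up to absolute constants. A one-pass algorithm attains this rate. Solving the training problem exactly does not: for $d\ge2$ and every $K$, there is an instance on which, with probability at least $0.99$, all sufficiently accurate solutions have excess loss at least $1/100$. We also show that finitely many samples per source give no distribution-free consistency, even for two sources.

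## 1 Introduction

A blind restoration model is trained on a few degradations and then used on others. Simultaneous OT (Wang & Zhang, 2022) formalizes the training stage by asking one transport rule to align every source with the target. The SimNOT method of Gazdieva et al. (2026) replaces the alignment constraints by divergence penalties and optimizes a shared map against one potential per source.

Its authors prove an exact semi-dual formula and show that neural networks recover the optimal value for a fixed list of sources. They also evaluate the learned map on degradation strengths absent from training, and suggest subsampling the sources when there are many. Both uses raise a question that their theory leaves open: what does training on $K$ sources imply for the next one?

The map ranges over all Markov kernels, and it can exploit arbitrarily fine features of the input. It can therefore cancel the fluctuations of one part of the training sources against those of an unrelated part. We measure exactly how much this costs the best learner.

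**Contributions.** All results concern the unit ball, KL penalties, the cost $\tau\|x-y\|^2$ with $\tau\le1$, and a known target.

- For i.i.d., exactly observed sources with densities at most $B\ge2$, no learner beats the excess loss $\min\{\tau,\sqrt{\tau Bd/K}\}$ by more than an absolute factor (§4.1).
- In the same setting, we match this bound for the max–min loss in all four parameters, with no logarithmic factor and no smoothness assumption (§4.2).
- For $d\ge2$, exact solutions of the training problem have no uniform rate and can be worse than ignoring the input (§4.3).
- The population-level consistency of SimNOT has no distribution-free finite-sample counterpart (§4.3).

**Notation.** We write $\mathbb P^\ast$ for the target and $\gamma(\cdot\mid x)$ for a Markov kernel. The *constant kernel* is $\gamma(\cdot\mid x)=\mathbb P^\ast$. The squared Hellinger distance is $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. The letter $C$ denotes absolute constants that may change from line to line.

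## 2 Related Work

**Simultaneous and unbalanced OT.** Wang & Zhang (2022) study existence and duality for simultaneous transport. The closest work to ours is Gazdieva et al. (2026), whose objective we use. The Hellinger form of KL-penalized transport in Lemma 1 goes back to Liero et al. (2018). Statistical results for OT (Chewi et al., 2024) and unbalanced OT (Ponnoprat et al., 2026) count samples from a fixed pair of measures. We know of no earlier bound on the number of sources needed in simultaneous OT.

**Generalization to new domains.** Drawing domains from a meta-distribution is the model of Baxter (2000) and Blanchard et al. (2011). Dwork et al. (2025) characterize, up to logarithmic factors, the number of domains needed to meet an error threshold with a given hypothesis class. We study expected excess loss over all kernels and obtain an explicit rate.

**Stochastic convex optimization.** Online methods can succeed where empirical minimization fails (Shalev-Shwartz et al., 2010; Feldman, 2016). Theorem 3 shows that this happens for the SimNOT objective in the plane.

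Our algorithm uses mirror descent (Nemirovski & Yudin, 1983), multiscale entropy (Bubeck et al., 2019; Ebrahimnejad & Lee, 2021), and chaining (Cesa-Bianchi et al., 2017). Its analysis uses a self-bounding argument in the spirit of Srebro et al. (2010). The new ingredient is Lemma 3, which derives the regularity needed for chaining from near-optimality alone. The lower bound is an Assouad-type argument with planted correlations, reminiscent of the light bulb problem (Valiant, 1988).

## 3 Background

### 3.1 Simultaneous Unbalanced Optimal Transport

Let $\mathcal X=\mathcal Y$ be the closed unit ball of $\mathbb R^d$, and let $c(x,y)=\tau\|x-y\|^2$ with $0<\tau\le1$. Then $0\le c\le4\tau$, and $c$ is $4\tau$-Lipschitz in each variable. Both penalties are the KL divergence generated by $t\log t-t+1$.

**Primal loss.** For a kernel $\gamma$ and a source $\mathbb P$, put

$$\ell_0(\gamma,\mathbb P)=\inf_{\alpha\in\mathcal M_+(\mathcal X)}\Big\{\iint c(x,y)\,\gamma(dy\mid x)\,\alpha(dx)+\mathrm{KL}(\alpha\|\mathbb P)+\mathrm{KL}(\gamma_\#\alpha\|\mathbb P^\ast)\Big\}.$$

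The simultaneous unbalanced OT value of $\mathbb P_1,\dots,\mathbb P_K$ is $J_K^\ast=\inf_\gamma\frac1K\sum_k\ell_0(\gamma,\mathbb P_k)$.

**Max–min loss.** Define the measure $\beta(dy)=\int e^{-c(x,y)}\gamma(dy\mid x)\,\mathbb P(dx)$. The SimNOT functional for one source, and the loss it assigns to $\gamma$, are

$$\mathcal J_{\mathbb P}(v,\gamma)=2-\int e^{v}\,d\beta-\int e^{-v}\,d\mathbb P^\ast,\qquad \ell(\gamma,\mathbb P)=\sup_{v\in C(\mathcal Y)}\mathcal J_{\mathbb P}(v,\gamma).$$

Fenchel's inequality gives $\ell\le\ell_0$. Theorem 1 of Gazdieva et al. (2026) states that, for atomless sources, $J_K^\ast=\sup_{v_1,\dots,v_K}\inf_\gamma\frac1K\sum_k\mathcal J_{\mathbb P_k}(v_k,\gamma)$. Since $\sup\inf\le\inf\sup$, these two facts yield

$$J_K^\ast=\inf_\gamma\widehat R(\gamma),\qquad \widehat R(\gamma):=\frac1K\sum_{k=1}^K\ell(\gamma,\mathbb P_k).\tag{1}$$

**Lemma 1 (Hellinger form).** *Let $\rho$ be the density of the absolutely continuous part of $\beta$ with respect to $\mathbb P^\ast$. Then*

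$$\ell(\gamma,\mathbb P)=2-2\int\sqrt\rho\,d\mathbb P^\ast .$$

### 3.2 Learning Setup

An *instance* consists of a target $\mathbb P^\ast$, an atomless probability measure $\mu$, and a distribution $\Lambda$ over sources. We require $d\mathbb P/d\mu\le B$ for $\Lambda$-almost every source. The parameter $B$ limits how disjoint the sources can be; for example, it allows $\lfloor B\rfloor$ disjoint supports.

A learner knows $\mathbb P^\ast$ and $\mu$, and observes independent sources $\mathbb P_1,\dots,\mathbb P_K\sim\Lambda$ exactly. It returns a kernel $\widehat\gamma$, possibly using randomness. We measure its performance on a new source by

$$R(\gamma)=\mathbb E_{\mathbb P\sim\Lambda}\,\ell(\gamma,\mathbb P),\qquad R^\ast=\inf_\gamma R(\gamma).$$

The constant kernel has $R\le4\tau$, so $\tau$ is the trivial scale of the excess loss. Throughout,

$$r=\min\Big\{\tau,\sqrt{\tau Bd/K}\Big\}.$$

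## 4 Main Results

We first state the lower bound (§4.1) and an algorithm that matches it (§4.2). We then give two examples that limit what exact optimization and finite samples can achieve (§4.3). All proofs are in Appendix A.

### 4.1 The Lower Bound

**Theorem 1 (Lower bound).** *Let $K,d\ge1$, $B\ge2$ and $0<\tau\le1$. For every learner there is an instance, with finitely many possible sources, all absolutely continuous with respect to Lebesgue measure, such that*

$$\mathbb E\,R(\widehat\gamma)-R^\ast\ge\frac r{4000}.$$

In the construction, half of the mass sits next to $e^{\Omega(d)}$ target points and fluctuates from source to source with relative amplitude of order $\sqrt\tau$. These fluctuations are too small to be worth averaging out by transport. The other half lies in a reservoir equidistant from all target points. Each reservoir cell is weakly anticorrelated with the fluctuation at one hidden target point. The optimal kernel uses these correlations, but $K$ sources do not reveal them.

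**Remark on the primal loss.** Theorems 1, 3 and 4 also hold with $\ell_0$ in place of $\ell$. Indeed, $\ell_0\ge\ell$, and the two optimal risks agree when $\Lambda$ has finite support. For rational weights this follows from (1) by repeating sources. It extends to all weights by continuity, because both losses lie in $[0,2]$.

### 4.2 A Matching Algorithm

**Discretization.** A ball in $\mathbb R^d$ is covered by $5^d$ balls of half its radius. Hence there are nested Borel partitions $\mathcal Q_0=\{\mathcal Y\},\mathcal Q_1,\dots$ with $|\mathcal Q_j|\le5^{dj}$ and cell diameters at most $\delta_j=2^{1-j}$. Set

$$s=\sqrt{\frac{Bd}{\tau K}},\qquad J=\lceil\log_2(1/s)\rceil,\qquad\lambda_j=\frac sB\,2^{j/4}.$$

If $s$ exceeds a small absolute constant $s_0$, the learner returns the constant kernel. Otherwise, choose a point $y_Q$ in each cell $Q\in\mathcal Q_J$ of positive target mass, and put $\nu=\sum_Q\mathbb P^\ast(Q)\delta_{y_Q}$.

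Let $\Delta$ be the set of probability vectors $q$ on these points with $q\ge s\nu$. Write $q^j$ for the image of $q$ on $\mathcal Q_j$. We use the following regularizer and its Bregman divergence:

$$\Omega(q)=\sum_{j=1}^J\frac1{\lambda_j}\sum_{Q\in\mathcal Q_j}q(Q)\log q(Q),\qquad D(q,q')=\sum_{j=1}^J\frac{\mathrm{KL}(q^j\|q'^j)}{\lambda_j}.$$

> **Algorithm 1: One-pass multiscale mirror descent**
>
> **Input:** densities $p_k=d\mathbb P_k/d\mu$, $k=1,\dots,K$.
>
> Set $\kappa_1(\cdot\mid x)=\arg\min_\Delta\Omega$ for every $x$. For $k=1,\dots,K$:
>
> 1. Compute $\rho=d\beta/d\nu$ for the pair $(\kappa_k,\mathbb P_k)$, and the potential $v_k=-\frac12\log\rho$.
> 2. Put $g_k(x,y)=p_k(x)\,e^{v_k(y)-c(x,y)}$.
> 3. For each $x$, set $\kappa_{k+1}(\cdot\mid x)=\arg\max_{q\in\Delta}\big\{\langle g_k(x,\cdot),q\rangle-D(q,\kappa_k(\cdot\mid x))\big\}$.
>
> **Output:** the kernel that draws $y_Q$ from $\frac1K\sum_{k=1}^K\kappa_k(\cdot\mid x)$ and returns a sample from $\mathbb P^\ast(\cdot\mid Q)$.

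The algorithm visits each source once and keeps one potential at a time.

**Theorem 2 (Matching upper bound).** *Let $K,d\ge1$, $B\ge2$ and $0<\tau\le1$. On every instance, the learner above satisfies*

$$\mathbb E\,R(\widehat\gamma)-R^\ast\le Cr.$$

*Moreover, $0\le R^\ast-\mathbb E J_K^\ast\le Cr$.*

For $\varepsilon$ below an absolute constant, Theorems 1 and 2 show that excess loss $\varepsilon\tau$ requires

$$K=\Theta\!\Big(\frac{Bd}{\tau\varepsilon^2}\Big)$$

sources in the worst case, and that this many suffice. The number diverges in the balanced limit $\tau\to0$. It also diverges as $B\to\infty$, so some overlap assumption is necessary.

The upper bound tolerates estimated sources.

**Corollary 1 (Estimated sources).** *In the setting of Theorem 2, run the learner on probability measures $\widetilde{\mathbb P}_k\le B\mu$. Assume that the pairs $(\mathbb P_k,\widetilde{\mathbb P}_k)$ are i.i.d. and that $\mathbb E H^2(\mathbb P_k,\widetilde{\mathbb P}_k)\le\zeta^2$. Then*

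$$\mathbb E\,R(\widehat\gamma)-R^\ast\le C\big(r+\sqrt\tau\,\zeta+\zeta^2\big).$$

### 4.3 Limits of Exact Optimization and of Finite Samples

By Theorem 2, the expected optimal training *value* approaches $R^\ast$ uniformly over instances. The optimal training *kernels* have no such guarantee.

**Theorem 3 (Exact solutions can overfit the sources).** *Let $d\ge2$, $K\ge1$ and $0<\tau\le1$. There are an instance with $\frac12\le d\mathbb P/d\mu\le\frac32$ and absolutely continuous sources, and a number $\eta_0>0$, with the following property. With probability at least $0.99$, every kernel $\gamma$ satisfies*

$$\widehat R(\gamma)\le J_K^\ast+\eta_0\quad\Longrightarrow\quad R(\gamma)\ge R^\ast+\frac1{100}.$$

*On the same instance, the constant kernel has risk at most $1/500$.*

The instance depends on $K$, but the gap depends on neither $K$ nor $\tau$. The theorem applies to the late terms of any sequence of deterministic or stochastic networks whose loss $\widehat R$ tends to $J_K^\ast$.

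We next return to a fixed list of sources, as in Gazdieva et al. (2026), and give the learner samples from them.

**Theorem 4 (No distribution-free finite-sample guarantee).** *Let $d,n\ge1$ and $0<\tau\le1$. Suppose that a learner knows $\mathbb P^\ast$ and $\mu$, and receives $n$ independent samples from each of two sources. There are $\mathbb P^\ast$, $\mu$ and absolutely continuous $\mathbb P_1,\mathbb P_2$ with $\frac12\le d\mathbb P_k/d\mu\le\frac32$ such that*

$$\mathbb E\,\frac{\ell(\widehat\gamma,\mathbb P_1)+\ell(\widehat\gamma,\mathbb P_2)}2-J_2^\ast\ge\frac\tau{300}.$$

Thus, for every sample size, the constant kernel is minimax optimal up to an absolute factor. Uniform consistency from samples needs a further assumption, such as the one in Corollary 1.

## 5 Conclusion

In the quadratic KL setting of §3, simultaneous OT generalizes to unseen sources at the minimax rate $\min\{\tau,\sqrt{\tau Bd/K}\}$. A regularized pass over the sources achieves this rate, while an exact fit to them can fail. Appendix B describes the limits of these results.

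## Appendix A. Proofs of the Theoretical Results

### A.1 Preliminary facts

**Proof of Lemma 1.** The inequality $e^v\rho+e^{-v}\ge2\sqrt\rho$ gives $\ell\le2-2\int\sqrt\rho\,d\mathbb P^\ast$.

For the converse, let $v_n$ be $-\frac12\log\rho$ clipped to $[-n,n]$. Redefine it as $-n$ on a $\mathbb P^\ast$-null set carrying the singular part of $\beta$. Since $e^{v_n}\rho+e^{-v_n}\le\rho+1$ holds $\mathbb P^\ast$-almost everywhere, dominated convergence gives $\mathcal J_{\mathbb P}(v_n,\gamma)\to2-2\int\sqrt\rho\,d\mathbb P^\ast$. Each $v_n$ can be approximated in $L^1(\beta+\mathbb P^\ast)$ by continuous functions with values in $[-n,n]$. ∎

Write $A(\beta)=\int\sqrt\rho\,d\mathbb P^\ast$. Cauchy–Schwarz gives $A(\beta)\le\sqrt{\beta(\operatorname{supp}\mathbb P^\ast)}\le1$. Hence $0\le\ell\le2$. As a supremum of affine functions, $\ell$ is convex in $\gamma$. If $\beta$ has mass at most one and $\delta\ge0$, then

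$$\beta'\ge e^{-\delta}\beta\quad\Longrightarrow\quad2A(\beta')\ge2e^{-\delta/2}A(\beta)\ge2A(\beta)-\delta.\tag{2}$$

In particular, the loss of the constant kernel is at most the largest cost between the supports of $\mathbb P$ and $\mathbb P^\ast$.

The examples are easiest to describe in a *labelled model*. Its inputs form a finite set of labels $i$ with positions $x_i\in\mathcal X$. Different labels may share a position, and kernels may depend on the label.

**Lemma 2 (Removing labels).** *Fix $\varrho>0$. Choose disjoint balls $U_i\subset\mathcal X$ with all points of $U_i$ within distance $\varrho$ of $x_i$. Replace label $i$ by the uniform distribution on $U_i$, in every source and in $\mu$. This preserves the density ratios. Averaging over the balls maps kernels onto labelled kernels and changes each loss by at most $4\tau\varrho$.*

*Proof.* The first claim is immediate. Every labelled kernel is the average of a kernel that is constant on each ball. The cost changes by at most $4\tau\varrho$, so (2) applies in both directions. ∎

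The replacement gives the learner no additional information. It therefore suffices to prove the lower bounds in labelled models with some slack.

For $0<t<1$, define $\alpha_t$ and $\sigma_t$ by $(1+t\xi)^{-1/2}=\alpha_t-\sigma_t\xi$ for $\xi=\pm1$. Direct calculation gives

$$A_t:=\frac{\sqrt{1+t}+\sqrt{1-t}}2=\alpha_t-t\sigma_t,\qquad\frac t2\le\sigma_t\le t\alpha_t.\tag{3}$$

For a finitely supported target and any $f>0$ on its support, we will use

$$2A(\beta)\le\sum_{y\in\operatorname{supp}\mathbb P^\ast}f(y)\beta(\{y\})+\int\frac1f\,d\mathbb P^\ast.\tag{4}$$

### A.2 Proof of the lower bound

**Proof of Theorem 1.**

**Construction.** Choose a maximal set $\mathcal U\subseteq\{\pm d^{-1/2}\}^d$ such that $\mathcal U=-\mathcal U$ and distinct elements have inner product at most $1/2$. By maximality, every vertex of the cube has inner product greater than $1/2$ with some element of $\mathcal U$. By Hoeffding's inequality, each element accounts for at most a fraction $e^{-d/8}$ of the vertices. Thus $m:=|\mathcal U|\ge\max\{2,e^{d/8}\}$.

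Let $\mathbb P^\ast$ be uniform on $\{u/2:u\in\mathcal U\}$. Put

$$M=\lfloor B/2\rfloor\ge\frac B4,\qquad a=\frac{\sqrt\tau}2,\qquad\epsilon=\min\Big\{a,\sqrt{\frac{M\log m}{2K}}\Big\},\qquad t=\frac a2-\frac\epsilon4\in\Big[\frac a4,\frac a2\Big].$$

Let $N$ be large. For each family $g\in\{1,\dots,M\}$ there are two kinds of labels:

- *anchors* $(g,u)$ at position $u$, for $u\in\mathcal U$;
- *reservoir cells* $(g,i)$ at position $0$, for $i\in\{\pm1,\dots,\pm N\}$.

The unknown parameter $\omega$ consists of directions $\omega_{g,i}\in\mathcal U$ with $\omega_{g,-i}=-\omega_{g,i}$. Under the prior, the directions with $i>0$ are independent and uniform.

A source from $\Lambda_\omega$ is generated as follows. Choose $g$ uniformly. Draw fair signs $\xi_u$, independent except that $\xi_{-u}=-\xi_u$. Given these, draw independent signs $z_1,\dots,z_N$ with means $-\epsilon\xi_{\omega_{g,i}}$, and set $z_{-i}=-z_i$. The source is supported on family $g$, with masses

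$$\mathbb P(g,u)=\frac{1+a\xi_u}{2m},\qquad\mathbb P(g,i)=\frac{1+z_i/2}{4N}.$$

Each of the two parts has total mass $1/2$. Let $\mu$ give mass $1/(2mM)$ to every anchor and $1/(4NM)$ to every reservoir cell. Then $d\mathbb P/d\mu\le3M/2\le B$. For distinct $u,u'\in\mathcal U$, the costs are

$$c(0,u/2)=c(u,u/2)=\frac\tau4,\qquad c(u,u'/2)\ge\frac\tau4+\frac\tau2.$$

**Step 1: a kernel that knows $\omega$.** Send $(g,u)$ to $u/2$ and $(g,i)$ to $\omega_{g,i}/2$. Given $g$ and $\xi$, the pairs $(\omega_{g,i},z_i)$ with $i>0$ are i.i.d. under the joint law of the parameter and the source. As $N\to\infty$, the law of large numbers gives

$$\rho(u/2)\longrightarrow e^{-\tau/4}\Big(\frac{1+a\xi_u}2+\frac{1-\epsilon\xi_u/2}2\Big)=e^{-\tau/4}(1+t\xi_u).$$

By bounded convergence,

$$\mathbb E_\omega R_\omega^\ast\le2-2e^{-\tau/8}A_t+o(1).\tag{5}$$

**Step 2: the price of missing $\omega$.** Fix $\omega$ and any kernel $\gamma$. Let $W$ be the average of $\gamma(\{\omega_{g,i}/2\}\mid g,i)$ over all reservoir cells. Abbreviate $\alpha=\alpha_t$ and $\sigma=\sigma_t$. Apply (4) with $f(u/2)=e^{\tau/8}(\alpha-\sigma\xi_u)$ and take expectations over the source. The term $\int f^{-1}d\mathbb P^\ast$ contributes $e^{-\tau/8}A_t$.

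For anchors, $\mathbb E[(1+a\xi_u)(\alpha-\sigma\xi_{u'})]$ equals $\alpha-a\sigma$ when $u'=u$, and is at most $\alpha+a\sigma$ otherwise. By (3),

$$\frac{a\sigma}\alpha\le at\le\frac\tau8\le\tanh\frac\tau4,$$

which is equivalent to $e^{-\tau/2}(\alpha+a\sigma)\le\alpha-a\sigma$. So, wherever the anchors are sent, they contribute at most $\frac12e^{-\tau/8}(\alpha-a\sigma)$.

For reservoir cells, conditionally on $g$,

$$\mathbb E[(1+z_i/2)(\alpha-\sigma\xi_u)]=\alpha+\frac{\sigma\epsilon}2\,\mathbb E[\xi_{\omega_{g,i}}\xi_u]\le\alpha+\frac{\sigma\epsilon}2\mathbf 1\{u=\omega_{g,i}\}.$$

They contribute at most $\frac12e^{-\tau/8}(\alpha+\sigma\epsilon W/2)$. Adding the three contributions and using $\alpha-t\sigma=A_t$, we obtain

$$R_\omega(\gamma)\ge2-2e^{-\tau/8}A_t+\frac{e^{-\tau/8}\sigma\epsilon}4\,(1-W).\tag{6}$$

**Step 3: the directions cannot be learned.** Observing a source is equivalent to observing $(g,\xi,z)$. Denote the training observations by $(g_k,\xi^k,z^k)$.

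Fix a cell $(g,i)$, and condition on all directions other than $\omega_{g,\pm i}$. Let $\mathbb Q$ be the law of the data when $z_i$ in family $g$ is instead an independent fair sign. If $\omega_{g,i}=u$, the data have the following density with respect to $\mathbb Q$:

$$L_u=\prod_{k:\,g_k=g}(1-\epsilon z_i^k\xi_u^k),\qquad\mathbb E_{\mathbb Q}L_u^2=\Big(1+\frac{\epsilon^2}M\Big)^K\le\sqrt m.$$

The numbers $\widehat\gamma(\{u/2\}\mid g,i)$ sum to at most one. Therefore

$$\mathbb E\,\widehat\gamma(\{\omega_{g,i}/2\}\mid g,i)\le\frac1m\mathbb E_{\mathbb Q}\max_uL_u\le\frac1m\Big(\sum_u\mathbb E_{\mathbb Q}L_u^2\Big)^{1/2}\le m^{-1/4}.$$

Hence $\mathbb EW\le2^{-1/4}$ for the learned kernel.

**Conclusion.** We have $\sigma\ge a/8$ and $a\epsilon\ge r/16$. By (5) and (6), the excess loss averaged over the prior is at least

$$\frac{e^{-1/8}(1-2^{-1/4})}{512}\,r-o(1).$$

The constant exceeds $1/4000$. Take $N$ large, apply Lemma 2 with $\varrho$ small, and choose a parameter $\omega$ at least as bad as the average. ∎

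### A.3 Proof of the upper bound

If $s>s_0$, both claims of Theorem 2 follow from $0\le\ell$, the bound $4\tau$ for the constant kernel, and $\mathbb EJ_K^\ast\le R^\ast$. Assume from now on that $s\le s_0$, so that $r=\tau s$ and $2^{-J}\le s<2^{1-J}$.

**Reduction to a finite target.** Given a kernel $\gamma$, move its mass in each cell $Q\in\mathcal Q_J$ to $y_Q$. Reassign the mass in $\mathbb P^\ast$-null cells to any of these points. Since $\int_Q\sqrt\rho\,d\mathbb P^\ast\le\sqrt{\beta(Q)\mathbb P^\ast(Q)}$, (2) shows that the resulting loss for the target $\nu$ is at most $\ell(\gamma,\mathbb P)+4\tau\delta_J$.

Conversely, replacing $y_Q$ by a sample from $\mathbb P^\ast(\cdot\mid Q)$ increases the loss by at most $4\tau\delta_J$, again by (2). Both comparisons hold for all sources at once, and $4\tau\delta_J\le8\tau s$. We may therefore take the target to be $\nu$ and the output space to be its finite support. In the rest of the proof of Theorem 2, $R^\ast$ and $J_K^\ast$ refer to this finite problem.

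Let $\kappa$ be a kernel with values in $\Delta$, and let $\mathbb P$ be a source. For $y$ in a cell $Q\in\mathcal Q_j$, put $\rho_j(y)=\beta(Q)/\nu(Q)\ge se^{-4}$. Define

$$a_j=2\int\sqrt{\rho_j}\,d\nu,\qquad V_j(\kappa,\mathbb P)=\int\Big(1-\sqrt{\rho_j/\rho_{j-1}}\Big)^2d\nu,\qquad\mathcal E(\kappa)=R(\kappa)-R^\ast.$$

Jensen's inequality gives $2\ge a_0\ge\dots\ge a_J=2-\ell(\kappa,\mathbb P)$.

**Lemma 3 (Near-optimal kernels have regular outputs).** *For $1\le j\le J$,*

$$\mathbb E_{\mathbb P\sim\Lambda}V_j(\kappa,\mathbb P)\le C\big(2^{j/2}\mathcal E(\kappa)+\tau2^{-j/2}\big).$$

*Proof.* Put $b=e^{-4\tau}$, $\eta=2^{-j-1}\le1/4$, $h=\sqrt{\eta b}/4$, and $S=\{\rho_{j-1}<h^2\}$.

For $Q\in\mathcal Q_{j-1}$, the ratio $\rho_j/\rho_{j-1}$ has $\nu$-average one on $Q$. Thus the contribution of $Q$ to $V_j$ is

$$w_Q=2\nu(Q)-2\int_Q\sqrt{\rho_j/\rho_{j-1}}\,d\nu\in[0,2\nu(Q)].$$

Also $a_{j-1}-a_j=\sum_Q\sqrt{\rho_{j-1}|_Q}\;w_Q$. Separating the cells inside and outside $S$ gives

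$$hV_j\le a_{j-1}-a_J+2h\,\nu(S).\tag{7}$$

We construct a competitor $\kappa'$ that does not depend on $\mathbb P$. With probability $\eta$, it samples from $\nu$. Otherwise it draws $y\sim\kappa(\cdot\mid x)$ and resamples from $\nu$ conditioned on the level-$(j-1)$ cell of $y$. Its density $\rho'$ satisfies

$$\rho'\ge e^{-4\tau\delta_{j-1}}F,\qquad F=(1-\eta)\rho_{j-1}+\eta b.$$

We claim that

$$\sqrt F\ge(1-\eta)\sqrt{\rho_{j-1}}+\eta\sqrt b+h\mathbf 1_S.$$

Outside $S$, this is concavity. On $S$, the left side is at least $4h$, while the right side is at most $h+4h\sqrt\eta+h\le4h$.

Now use (2), $a_{j-1}\le2$ and $2-2\sqrt b\le4\tau$ to get

$$2-\ell(\kappa',\mathbb P)\ge a_{j-1}+2h\,\nu(S)-4\tau(\eta+\delta_{j-1}).$$

Together with (7), this yields

$$hV_j\le\ell(\kappa,\mathbb P)-\ell(\kappa',\mathbb P)+4\tau(\eta+\delta_{j-1}).$$

Take expectations and use $R(\kappa')\ge R^\ast$. The lemma follows because $h\ge2^{-j/2}/C$ and $\eta+\delta_{j-1}\le C2^{-j}$. ∎

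**Proof of Theorem 2.** The update in Algorithm 1 maximizes a strictly concave function over a compact convex set. It depends continuously on its inputs, so all iterates are Borel kernels.

**Step 1: linearization.** The potential $v_k$ maximizes $\mathcal J_{\mathbb P_k}(\cdot,\kappa_k)$. Hence every kernel $\kappa$ satisfies

$$\ell(\kappa_k,\mathbb P_k)-\ell(\kappa,\mathbb P_k)\le\int\langle g_k,\kappa-\kappa_k\rangle\,d\mu,\tag{8}$$

where the pairing is in $y$, for each fixed $x$.

**Step 2: splitting the gradient across scales.** Choose a representative $\pi_j(y)\in\operatorname{supp}\nu$ of each level-$j$ cell, so that $\pi_J(y)=y$. With $\rho_j$ computed from $(\kappa_k,\mathbb P_k)$, put

$$G_j(x,y)=p_k(x)\,e^{-c(x,\pi_j(y))}\rho_j(y)^{-1/2},\qquad u_{k,j}=G_j-G_{j-1}.$$

Then $g_k=G_0+\sum_{j=1}^Ju_{k,j}$. The function $G_0$ does not depend on $y$, and $u_{k,j}$ is constant on level-$j$ cells. Since $0\le G_j\le Be^2s^{-1/2}$,

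$$\lambda_j|u_{k,j}|\le e^2s^{1/2}(2/s)^{1/4}\le1$$

when $s_0$ is small enough. The Lipschitz bound on $c$ gives

$$|u_{k,j}|\le p_k(x)\,\rho_j^{-1/2}\Big(\big|1-\sqrt{\rho_j/\rho_{j-1}}\big|+4\tau\delta_{j-1}\Big).$$

We have $p_k^2\,d\mu\le B\,d\mathbb P_k$ and $(\kappa_k)_\#\mathbb P_k\le e^4\beta$. Moreover, $\beta$ and $\rho_j\nu$ agree on level-$j$ cells. Consequently,

$$\int\langle u_{k,j}^2,\kappa_k\rangle\,d\mu\le2e^4B\big(V_j(\kappa_k,\mathbb P_k)+16\tau^2\delta_{j-1}^2\big).\tag{9}$$

**Step 3: the regret bound.** Fix $x$ and $q\in\Delta$. First-order optimality of the update gives

$$\langle g_k,q-\kappa_{k+1}\rangle\le D(q,\kappa_k)-D(q,\kappa_{k+1})-D(\kappa_{k+1},\kappa_k).$$

The Gibbs variational inequality at level $j$, followed by $e^z\le1+z+z^2$ for $|z|\le1$, gives

$$\langle u_{k,j},\kappa_{k+1}-\kappa_k\rangle-\frac{\mathrm{KL}(\kappa_{k+1}^j\|\kappa_k^j)}{\lambda_j}\le\frac{\log\langle e^{\lambda_ju_{k,j}},\kappa_k\rangle}{\lambda_j}-\langle u_{k,j},\kappa_k\rangle\le\lambda_j\langle u_{k,j}^2,\kappa_k\rangle.$$

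Sum this over $j$, add the previous inequality, and telescope in $k$:

$$\sum_{k=1}^K\langle g_k,q-\kappa_k\rangle\le D(q,\kappa_1)+\sum_{k,j}\lambda_j\langle u_{k,j}^2,\kappa_k\rangle.\tag{10}$$

Because $\kappa_1$ minimizes $\Omega$ on $\Delta$,

$$D(q,\kappa_1)\le\Omega(q)-\Omega(\kappa_1)\le\sum_j\frac{dj\log5}{\lambda_j}\le\frac{CBd}s=CK\tau s.$$

For any kernel $\kappa$, the mixture $(1-s)\kappa+s\nu$ takes values in $\Delta$. By convexity, its loss exceeds that of $\kappa$ by at most $4\tau s$. Apply (8)–(10) to this mixture and take the infimum over $\kappa$:

$$\frac1K\sum_k\ell(\kappa_k,\mathbb P_k)-J_K^\ast\le C\tau s+\frac{Cs}K\sum_{k,j}2^{j/4}\,V_j(\kappa_k,\mathbb P_k).\tag{11}$$

**Step 4: self-bounding.** The kernel $\kappa_k$ is independent of $\mathbb P_k$, so Lemma 3 applies conditionally on the past. Put $\overline{\mathcal E}=\frac1K\sum_k\mathbb E\,\mathcal E(\kappa_k)$. Taking expectations in (11) gives

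$$\overline{\mathcal E}+(R^\ast-\mathbb EJ_K^\ast)\le C\tau s+Cs\sum_{j=1}^J\big(2^{3j/4}\,\overline{\mathcal E}+\tau2^{-j/4}\big)\le C\tau s+Cs^{1/4}\,\overline{\mathcal E}.$$

Both terms on the left are nonnegative, since the expectation of an infimum is at most the infimum of the expectations. Choose $s_0$ so that $Cs_0^{1/4}\le1/2$. Then both terms are at most $C\tau s$. By convexity, the average of the $\kappa_k$ has expected excess loss at most $\overline{\mathcal E}$. Undoing the discretization completes the proof. ∎

**Proof of Corollary 1.** Modify $\gamma$ by sending its output $y$ to an extra point with probability $1-e^{-c(x,y)}$, and call the new kernel $\gamma^\dagger$. Lemma 1 says that $\ell(\gamma,\mathbb P)=H^2(\gamma^\dagger_\#\mathbb P,\mathbb P^\ast)$. By data processing and the triangle inequality, $\sqrt{\ell(\gamma,\cdot)}$ is $1$-Lipschitz for $H$.

Let $\widetilde R$ be the risk under the law of $\widetilde{\mathbb P}_1$. Minkowski's inequality gives $|\sqrt{R(\gamma)}-\sqrt{\widetilde R(\gamma)}|\le\zeta$ for every $\gamma$. Since $R^\ast\le4\tau$, we get $\widetilde R^\ast\le R^\ast+4\sqrt\tau\,\zeta+\zeta^2$. Theorem 2 gives $\mathbb E\widetilde R(\widehat\gamma)\le\widetilde R^\ast+Cr\le C\tau$. Substitute these bounds into

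$$\mathbb ER(\widehat\gamma)\le\mathbb E\widetilde R(\widehat\gamma)+2\zeta\sqrt{\mathbb E\widetilde R(\widehat\gamma)}+\zeta^2.\qquad∎$$

### A.4 Proof that exact solutions can overfit

**Proof of Theorem 3.** Let $G=\mathbb F_2^{K+8}$ and $m=|G|$. Choose distinct points $u_j$, $j\in G$, on a circle of radius $1/40$ centered at the origin. Let $\mathbb P^\ast$ be uniform on the points $u_j/2$. Place an anchor $j$ at each $u_j$, and place reservoir cells $i\in G$ at the origin. Let $\mu$ be uniform on these $2m$ labels.

To generate a source, draw $\theta,\theta'$ uniformly from $G\setminus\{0\}$ and a fair sign $\varsigma$, all independently. Put

$$\xi_j=\varsigma(-1)^{\langle j,\theta\rangle},\qquad z_i=(-1)^{\langle i,\theta'\rangle}.$$

Give anchor $j$ the mass $(1+\xi_j/2)/(2m)$ and reservoir cell $i$ the mass $(1+z_i/2)/(2m)$. Each of the two parts has total mass $1/2$.

Write $c_0=\tau/6400$. Sending a reservoir cell to any target point costs $c_0$, as does sending an anchor to its own target point. Sending an anchor to another target point costs at least $c_0+\Gamma$ for some $\Gamma>0$. All these costs are at most $(3/80)^2<0.0015$. Hence the constant kernel has risk below $0.0015$.

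**The training sources can be fitted exactly.** With probability at least $1-2^{K+1}/(2^{K+8}-1)>0.99$, the training vectors $\theta_1,\dots,\theta_K$ are linearly independent, and so are $\theta_1',\dots,\theta_K'$. Work on this event.

Each of the maps $j\mapsto(\xi_j^k)_{k\le K}$ and $i\mapsto(-z_i^k)_{k\le K}$ takes every value in $\{\pm1\}^K$ exactly $2^8$ times. So there is a bijection $\pi$ of $G$ with $z_i^k=-\xi_{\pi(i)}^k$ for all $i$ and $k$. Send each anchor to its own target point, and send cell $i$ to $u_{\pi(i)}/2$. Every training source then has $\beta=e^{-c_0}\mathbb P^\ast$. Therefore

$$\inf\widehat R\le2-2e^{-c_0/2}.$$

**Accurate solutions do not mix the anchors.** For a kernel $\gamma$, let $w$ be the average over anchors of the probability of missing their own target point. Every anchor has mass at least $1/(4m)$. So, for each source,

$$\beta(\operatorname{supp}\mathbb P^\ast)\le e^{-c_0}\big(1-(1-e^{-\Gamma})w/4\big).$$

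Since $A(\beta)\le\sqrt{\beta(\operatorname{supp}\mathbb P^\ast)}$, it follows that

$$\widehat R(\gamma)\ge\inf\widehat R+e^{-c_0/2}(1-e^{-\Gamma})\,w/4.$$

Thus there is a deterministic $\eta_1>0$ such that $\widehat R(\gamma)\le\inf\widehat R+\eta_1$ implies $w\le0.001$.

**Such kernels fail on a new source.** Take $t=1/4$, and apply (4) with $f(u_j/2)=\alpha_t-\sigma_t\xi_j$ and $e^{-c}\le1$. In a new source, each $\xi_j$ is a fair sign independent of the reservoir. The expected contributions to the right side of (4) are as follows:

- the reservoir contributes at most $\alpha_t/2$;
- anchor mass sent to its own target point contributes at most $(\alpha_t-\sigma_t/2)/2$;
- the remaining anchor mass contributes at most $\frac34w\max f\le w$;
- the term $\int f^{-1}d\mathbb P^\ast$ contributes $A_t$.

By (3),

$$R(\gamma)\ge2-2A_{1/4}-w=2-\frac{\sqrt5+\sqrt3}2-w>0.0149.$$

The excess loss is therefore greater than $0.013$. Finally, apply Lemma 2 with $8\tau\varrho\le\min\{\eta_1/2,\,0.001\}$, and set $\eta_0=\eta_1/2$. ∎

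### A.5 Proof of the finite-sample lower bound

**Proof of Theorem 4.** Use the construction of §A.2 with $M=1$, $\mathcal U=\{\pm e_1\}$ and $\epsilon=a$. Replace each random sign $z_i$ by its conditional mean $-\epsilon\xi_{\omega_i}$. For each $\omega$ there are now exactly two sources, indexed by $\xi_{e_1}=\pm1$, and $R_\omega$ is their average loss.

The law of large numbers still gives (5). Inequality (6) is unchanged, because its proof uses only the conditional means of the $z_i$.

The two cells $\pm i$ have total mass $1/(2N)$ in either source. With probability at least $1-n/N$, no sample falls in them. The law of the data restricted to this event does not depend on $\omega_i$. Hence $\mathbb EW\le\frac12+n/N$.

As $N\to\infty$, (5) and (6) show that the average excess loss is at least

$$\frac{e^{-1/8}a^2}{64}-o(1)=\frac{e^{-1/8}\,\tau}{256}-o(1).$$

Since $e^{-1/8}/256>1/300$, Lemma 2 and (1) finish the proof. ∎

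## Appendix B. Limitations and Future Research Directions

**Scope of the model.** We treat KL penalties, as in the structure theorem of Gazdieva et al. (2026). Their experiments use softplus conjugates and prescribed shifts of the degradation parameters, so our theorems do not predict those experimental results. Our examples use finitely supported targets and reference measures concentrated on small balls. Smooth sources may admit faster rates.

**Scope of the upper bound.** Theorem 2 concerns the max–min loss $\ell$ of a stochastic kernel. We do not prove it for $\ell_0$, which can be larger for such kernels. Algorithm 1 uses source densities and a number of cells that can be exponential in $d$. Whether a practical neural solver can attain the same rate remains open.
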